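# A short proof of the performance bound for flexible multi-task learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Flexible multi-task learning (FMTL) represents tasks in a latent orthonormal basis and penalizes both the rows and the Gram matrix of the coefficients. Its main theoretical result, due to Zhong, Pu, Jiang, Feng and Xue, bounds the errors in the predictions, the coefficients and the Gram matrix. As printed, that theorem holds only vacuously, because one of its assumptions can never be met. We weaken the assumption to a satisfiable one and, under the conventions of the original proof, obtain all three bounds with the original constants, regularization threshold and probability. The proof is self-contained and rests on one projection of the noise and one convexity inequality. Examples show why the corrections to the statement are needed.

*Keywords:* Multi-task learning; Performance bound; Restricted eigenvalue

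## 1. Introduction

Multi-task learning fits several prediction models together so that related tasks can share information. In the FMTL method of Zhong et al. [1], the models form a matrix $W=MS$, where $M$ is an orthogonal matrix of latent tasks. The coefficient matrix $S$ is penalized by $\|S\|_{2,1}$, the sum of the Euclidean norms of its rows, and by $\|S^\top S\|_F^2$. Theorem 3 of [1] gives three error bounds for this estimator.

The published argument passes through three lemmas, two of them quoted without proof, and an intermediate oracle inequality. It also has gaps. Equation (A.15) treats correlated Gaussian variables as independent, and (A.20) loses a factor of two. Inequality (A.21) asserts in particular that $a^2-c^2\le(a-c)^2$ for $a,c\ge0$, which fails at $a=2$, $c=1$. Moreover, a scaling argument shows that the hypothesis of the theorem is never satisfied. This proves the literal statement but says nothing about the estimator.

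In this paper we prove the three bounds under a weaker hypothesis that can be satisfied. Three observations shorten the argument.

1. Only the projection of the noise onto the range of the design matters. Its squared length is a scaled chi-squared variable for every design, and it does not depend on $M$.
2. First-order optimality gives the stated constants directly, without an intermediate oracle inequality.
3. The Gram penalty is convex, and its gradient at the true coefficients vanishes on their zero rows. It therefore changes just one coefficient in the basic inequality.

Section 2 reviews earlier work and Section 3 fixes the model. Section 4 states the bound, Section 5 examines its hypotheses, and Section 6 concludes. The whole proof is in Appendix A.

## 2. Related work

*Restricted eigenvalue* conditions were introduced by Bickel et al. [2] and carried over to multi-task regression by Lounici et al. [3]. The analysis in [1] takes its two quoted lemmas from Gong et al. [4]. We know of no other proof or correction of the FMTL bound.

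The tools used here come from work on the *Lasso*. Koltchinskii et al. [5] used first-order optimality to sharpen oracle inequalities. Bellec and Tsybakov [6, Lemma 1] state the resulting inequality for any convex penalty. They also treat errors inside and outside the restricted cone separately, and note that normalization bounds the restricted eigenvalue from above. Dalalyan et al. [7, Proposition 1] project the noise onto a span of design columns and apply a chi-squared bound. This is the closest precedent for our treatment of the noise.

For an *additional smooth penalty*, the closest work is that of Hebiri and van de Geer [8], who control a quadratic penalty through its gradient at the true parameter. We apply their idea to a quartic penalty. Our contribution is to combine these tools so as to recover the constants of [1], and to identify a usable form of its assumption. No result of these papers is assumed in the proof.

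## 3. Formulation

There are $L$ tasks with deterministic data matrices $X_l\in\mathbb R^{d\times n}$ and responses
$$y_l=X_l^\top w_l^*+\delta_l .$$
All noise entries are independent $\mathcal N(0,\sigma^2)$ variables with $\sigma>0$. Put $N=nL$, let $X$ be the block-diagonal matrix with blocks $X_l$, and stack the responses and the noise into $y,\delta\in\mathbb R^N$. We take $W^*=[w_1^*,\dots,w_L^*]\ne0$, since otherwise the restricted set of [1] is empty and its constants are undefined.

For an orthogonal $d\times d$ matrix $M$, define
$$S^*=M^\top W^*,\qquad \mathcal A\Gamma=X^\top\mathrm{vec}(M\Gamma),$$
so that $y=\mathcal AS^*+\delta$. Given $\alpha>0$ and $\beta\ge0$, let $\hat S$ be any minimizer of
$$J(S)=\frac1N\|\mathcal AS-y\|^2+R(S),\qquad R(S)=\alpha\|S\|_{2,1}+\beta\|S^\top S\|_F^2. \tag{1}$$

As in [1], the estimate and the oracle are expressed in the same basis. We allow this basis to depend on the responses. In particular, $(M,\hat S)$ may minimize (1) jointly, in which case the hypotheses below refer to that $M$ and to $S^*=M^\top W^*$.

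The statement and the proof in [1] differ in several respects. We follow the proof, through the following conventions.

- **(C1)** The loss is divided by $N$ and the restricted eigenvalues are normalized by $\sqrt N$, as in (A.9) and (A.26) of [1]. The printed assumption has $\sqrt{dL}$.
- **(C2)** Prediction error is measured against the mean $\mathcal AS^*$, as in (A.22). The printed conclusion has the noisy response.
- **(C3)** The rows of each $M^\top X_l$ have norm at most one. The unit-variance claim in Lemma 3 of [1] amounts to these norms being exactly one.
- **(C4)** The factor $\xi$ defined below is positive, as the division in (A.33) requires.

Without (C4), two of the bounds would have negative right-hand sides. Section 5 gives counterexamples concerning the other three conventions.

## 4. Performance bound

Let $I$ be the set of nonzero rows of $S^*$, and let $s\ge|I|$. Write $\Gamma_I$ for the matrix obtained from $\Gamma$ by setting the rows outside $I$ to zero, and put $\Gamma_{I^c}=\Gamma-\Gamma_I$. For $\alpha_1\ge0$, the restricted cone is
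$$\mathcal R=\{\Gamma\in\mathbb R^{d\times L}:\ \|\Gamma_{I^c}\|_{2,1}\le\alpha_1\|\Gamma_I\|_{2,1}\}.$$

**Assumption 1** (with radius $\rho$). There are $\kappa_1,\kappa_2>0$ such that every $\Gamma\in\mathcal R$ satisfies
$$\|\mathcal A\Gamma\|\ge\kappa_1\sqrt N\,\|\Gamma_I\|_F, \tag{2}$$
$$\|\mathcal A\Gamma\|\ge\kappa_2\sqrt N\,\|\Gamma^\top\Gamma\|_F\qquad\text{whenever }\|\Gamma\|_F\le\rho. \tag{3}$$

The assumption of [1] is the case $\rho=\infty$, which implies Assumption 1 for every finite radius. That case cannot occur under either normalization. Indeed, replacing a nonzero $\Gamma\in\mathcal R$ by $t\Gamma$ multiplies the left side of (3) by $t$ and the right side by $t^2$, so (3) fails for large $t$.

For finite $\rho$, the assumption can be met whenever the usual restricted eigenvalue condition (2) holds. If $\Gamma\in\mathcal R$ and $\|\Gamma\|_F\le\rho$, then
$$\|\Gamma^\top\Gamma\|_F\le\rho\|\Gamma\|_{2,1}\le\rho(\alpha_1+1)\sqrt s\,\|\Gamma_I\|_F .$$
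Thus (2) gives (3) with $\kappa_2=\kappa_1/(\rho(\alpha_1+1)\sqrt s)$.

**Theorem 1.** *Adopt (C1)–(C4). Let $b>0$ and $\alpha\ge\frac{2\sigma}{N}\sqrt{dL+b}$. Put*
$$\gamma=\|S^*\|_F,\qquad \eta=\frac{\sqrt s}{\kappa_1},\qquad K=\frac1{\kappa_2}+\frac{2\gamma}{\kappa_1},\qquad \xi=\frac1{1-\beta K^2},$$
*and suppose that Assumption 1 holds with*
$$\rho=\max\left\{\sqrt{\frac{8\gamma^3}{\alpha N}},\ 2\alpha(\alpha_1+1)\eta^2\right\}. \tag{4}$$
*There is an event, not depending on $M$, of probability at least*
$$1-\exp\left(-\frac12\Big(b-dL\log\big(1+\tfrac b{dL}\big)\Big)\right),$$
*on which every minimizer with $\hat S-S^*\in\mathcal R$ satisfies*
$$\frac1N\|\mathcal A\hat S-\mathcal AS^*\|^2\le\alpha^2\eta^2\xi^2, \tag{5}$$
$$\|\hat S-S^*\|_{2,1}\le\alpha(\alpha_1+1)\eta^2\xi, \tag{6}$$
$$\|\hat S^\top\hat S-S^{*\top}S^*\|_F\le\alpha K\eta\xi. \tag{7}$$
*If $\alpha_1\ge2$, these bounds hold on that event for every minimizer, whether or not $\hat S-S^*\in\mathcal R$.*

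The threshold for $\alpha$, the probability and the three right-hand sides are those of [1, Theorem 3]. The radius (4) adds no restriction relative to [1], where (3) is assumed at all radii.

The proof in [1] leaves $\alpha_1$ unspecified and takes $\hat S-S^*\in\mathcal R$ for granted; see (A.34)–(A.35). The last sentence of Theorem 1 removes this premise for all $\alpha_1\ge2$, including the customary value $3$. The proof also shows that $\xi$ can be replaced in (5)–(7) by
$$\zeta=1+2\beta\gamma^3/\alpha\le\min\{\xi,\,5/4\}.$$

## 5. Examples

The following examples explain the form of Theorem 1. They are not used in its proof. Throughout, $L=2$, $s=1$, and $S^*$ has a single nonzero entry, equal to $1$, in position $(1,1)$.

### 5.1. One feature

Let $d=1$, $M=1$ and $X_l=(1,0,\dots,0)$. The best constants in Assumption 1 are $\kappa_1=1/\sqrt N$ and $\kappa_2=1/(\rho\sqrt N)$. At zero noise and for $\alpha N<2$, the minimizer is $(t,0)$, where $t\in(0,1)$ solves
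$$2(1-t)/N=\alpha+4\beta t^3. \tag{8}$$
The objective is strongly convex, so its minimizer is continuous in $y$. A strict violation of a bound at zero noise therefore persists with probability tending to one as $\sigma\to0$.

*The radius.* Take $\beta=1/(2K^2)$, where $K^2=N(\rho+2)^2$, so that $\xi=2$. Then (5) says $1-t\le2\alpha N$. By (8), this forces $4\beta t^3\le3\alpha$, and hence
$$(\rho+2)^2\ge\frac{2(1-2\alpha N)^3}{3\alpha N}.$$
Thus no radius independent of $\alpha$ suffices. As $\alpha\to0$, the radius (4) is optimal in this example up to a factor $\sqrt{12}+o(1)$.

*Convention (C1).* Take $\beta=0$. Normalizing by $\sqrt{dL}$ would give $\eta^2=2$. By (8), the left side of (5) is $n\alpha^2/2$, which exceeds $2\alpha^2$ when $n>4$.

*Convention (C2).* Fix $\sigma$ and $b$, and take $\beta=0$ and the smallest permitted $\alpha$. Since $N-2$ coordinates of $y$ cannot be fitted, $\|\mathcal A\hat S-y\|^2/N$ is at least a variable distributed as $\sigma^2\chi^2_{N-2}/N$. This tends to $\sigma^2$ in probability as $n\to\infty$, while the right side of (5) is $4\sigma^2(2+b)/N\to0$.

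### 5.2. Repeated features

Let $n=1$, $\beta=0$ and $X_l=(1,\dots,1)^\top$.

*The cone.* Take $d=2$, $M$ the identity and $\alpha_1<1$. Then (2) holds with $\kappa_1=(1-\alpha_1)/\sqrt2$. The objective is convex and symmetric in the two rows, so some minimizer has equal rows. That minimizer has $\|\hat S-S^*\|_{2,1}\ge1$, contradicting (6) for small $\alpha$ and $\sigma$. Hence cone membership cannot be dropped for arbitrary $\alpha_1$. We do not claim that the value $2$ is optimal.

*Convention (C3).* Unit rows of $X_l$ alone do not suffice. Take $d=10$, let the first column of $M$ be $X_l/\sqrt{10}$, and put $\alpha=\sigma\sqrt{20+b}$. Then (2) holds with $\kappa_1=\sqrt5$. Optimality in the first row gives $\|\mathcal A\hat S-y\|\le\alpha/\sqrt{10}$, while (5) says $\|\mathcal A\hat S-\mathcal AS^*\|\le2\alpha/\sqrt{10}$. So (5) fails whenever $\|\delta\|>3\alpha/\sqrt{10}$. This has probability $e^{-9-9b/20}$, which for large $b$ exceeds the permitted $e^{-b/2}(1+b/20)^{10}$.

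## 6. Conclusion

Once the Gram condition is confined to a ball, the three FMTL bounds follow from a projection of the noise and a convexity inequality, with no loss in the constants. The proof also shows a limitation of these bounds. By (A.2) below, the right side of (5) is at least $4\sigma^2(dL+b)/N$. On the same event, separate least squares fits have prediction error at most $\sigma^2(dL+b)/N$. Showing that FMTL gains in prediction by sharing across tasks would therefore require a different bound.

## Appendix A. Proof of Theorem 1

Write
$$\Delta=\hat S-S^*,\qquad p=\frac{\|\mathcal A\Delta\|}{\sqrt N},\qquad u=\|\Delta_I\|_{2,1},\qquad v=\|\Delta_{I^c}\|_{2,1},\qquad \theta=\frac{4\beta\gamma^3}{\alpha}.$$
Since $S^*$ vanishes outside the rows $I$, we have $S^{*\top}\Delta=S^{*\top}\Delta_I$. Expanding $\hat S^\top\hat S$ therefore gives
$$\|\hat S^\top\hat S-S^{*\top}S^*\|_F\le\|\Delta^\top\Delta\|_F+2\gamma\|\Delta_I\|_F. \tag{A.1}$$

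**The constants.** Apply (2) and (3) to a matrix $\Gamma$ whose only nonzero entry equals $\rho$ and lies in a row of $I$. By (C3), $\|\mathcal A\Gamma\|\le\rho$. Hence $1/\kappa_1\ge\sqrt N$ and $1/\kappa_2\ge\rho\sqrt N$, so
$$\eta\ge\sqrt N,\qquad K\ge\sqrt N(\rho+2\gamma). \tag{A.2}$$
By (4), $K^2\ge8\gamma^3/\alpha$. Thus $\theta\le\beta K^2/2<1/2$, and $\zeta=1+\theta/2$ satisfies $1\le\zeta\le\min\{\xi,5/4\}$. It suffices to prove (5)–(7) with $\zeta$ in place of $\xi$.

**The noise.** Let $P$ be the orthogonal projection onto the range of $X^\top$, and put $D=dL$. The variable $V=\|P\delta\|^2/\sigma^2$ is chi-squared with at most $D$ degrees of freedom. Markov's inequality for $e^{\lambda V}$, with $\lambda=b/(2(D+b))$, gives
$$\Pr(V>D+b)\le e^{-\lambda(D+b)}(1-2\lambda)^{-D/2}=e^{-b/2}(1+b/D)^{D/2}.$$
So the event $\{V\le D+b\}$ has the required probability, and it does not involve $M$. We work on this event. Since $\mathcal A\Delta$ lies in the range of $X^\top$,
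$$\frac2N\langle\delta,\mathcal A\Delta\rangle\le\frac2N\|P\delta\|\,\|\mathcal A\Delta\|\le\alpha\sqrt N\,p. \tag{A.3}$$

**The basic inequality.** The function
$$\|S^\top S\|_F=\max\{\|SH^{1/2}\|_F^2:\ H\succeq0,\ \|H\|_F\le1\}$$
is convex and nonnegative, so its square is convex. The tangent inequality at $S^*$ gives
$$\|S^{*\top}S^*\|_F^2-\|\hat S^\top\hat S\|_F^2\le-4\langle S^{*\top}S^*,S^{*\top}\Delta_I\rangle\le4\gamma^3u.$$
The triangle inequality, row by row, gives $\|S^*\|_{2,1}-\|\hat S\|_{2,1}\le u-v$. Therefore
$$R(S^*)-R(\hat S)\le\alpha(1+\theta)u-\alpha v. \tag{A.4}$$

For $0<t\le1$, the optimality of $\hat S$, the convexity of $R$ and the identity $\mathcal A\hat S-y=\mathcal A\Delta-\delta$ give
$$0\le\frac{J(\hat S-t\Delta)-J(\hat S)}{t}\le-(2-t)p^2+\frac2N\langle\delta,\mathcal A\Delta\rangle+R(S^*)-R(\hat S).$$
Letting $t\to0$ and using (A.3) and (A.4), we obtain
$$2p^2+\alpha v\le\alpha\sqrt N\,p+\alpha(1+\theta)u. \tag{A.5}$$

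**Inside the cone.** Suppose $\Delta\in\mathcal R$. By (2), $u\le\sqrt s\,\|\Delta_I\|_F\le\eta p$. Then (A.5) and (A.2) give $2p^2\le\alpha(2+\theta)\eta p$. Hence $p\le\alpha\eta\zeta$, which proves (5). Next,
$$\|\Delta\|_F\le\|\Delta\|_{2,1}\le(\alpha_1+1)u\le\alpha(\alpha_1+1)\eta^2\zeta\le\rho.$$
This proves (6) and allows us to apply (3) to $\Delta$. By (2) and (3), the right side of (A.1) is at most $Kp\le\alpha K\eta\zeta$, which proves (7).

**Outside the cone.** This case is needed only for the last sentence of the theorem. Suppose $\alpha_1\ge2$ and $\Delta\notin\mathcal R$. Then $v>2u$, so $v-(1+\theta)u\ge v-\frac32u\ge\frac16(u+v)$. By (A.5),
$$0\le\frac\alpha6\|\Delta\|_{2,1}\le\alpha\sqrt N\,p-2p^2\le\frac{\alpha^2N}{8}.$$
Hence $p\le\alpha\sqrt N/2\le\alpha\eta$ and $\|\Delta\|_{2,1}\le\alpha N\le\alpha\eta^2\le\rho$, which proves (5) and (6). By (A.2), the right side of (A.1) is at most
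$$\|\Delta\|_F\,(\|\Delta\|_F+2\gamma)\le\alpha N(\rho+2\gamma)\le\alpha K\eta,$$
which proves (7). ∎

## References

[1] S. Zhong, J. Pu, Y.-G. Jiang, R. Feng, X. Xue, Flexible multi-task learning with latent task grouping, Neurocomputing (2016), doi:10.1016/j.neucom.2015.12.092.

[2] P.J. Bickel, Y. Ritov, A.B. Tsybakov, Simultaneous analysis of Lasso and Dantzig selector, Ann. Stat. 37 (4) (2009) 1705–1732.

[3] K. Lounici, M. Pontil, A.B. Tsybakov, S. van de Geer, Taking advantage of sparsity in multi-task learning, in: COLT, 2009, arXiv:0903.1468.

[4] P. Gong, J. Ye, C. Zhang, Robust multi-task feature learning, in: SIGKDD, 2012.

[5] V. Koltchinskii, K. Lounici, A.B. Tsybakov, Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion, Ann. Stat. 39 (5) (2011) 2302–2329.

[6] P.C. Bellec, A.B. Tsybakov, Bounds on the prediction error of penalized least squares estimators with convex penalty, arXiv:1609.06675, 2016.

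[7] A.S. Dalalyan, M. Hebiri, J. Lederer, On the prediction performance of the Lasso, Bernoulli 23 (1) (2017) 552–581, arXiv:1402.1700.

[8] M. Hebiri, S. van de Geer, The Smooth-Lasso and other $\ell_1+\ell_2$-penalized methods, Electron. J. Stat. 5 (2011) 1184–1226, arXiv:1003.4885.
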